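# UNIFORM CONSISTENCY OF THE HERMITE SERIES ESTIMATE OF A CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

The Fourier transform of the Hermite series density estimate is studied as an estimate of the characteristic function, with the error measured uniformly over all frequencies. On the line, with nonrandom truncation points $q(n)\to\infty$, it is consistent if and only if the characteristic function vanishes at infinity and $\log q(n)=o(n)$. Every density is therefore covered. In $m$ dimensions let the series be restricted to $w_1j_1+\cdots+w_mj_m\le q(n)$, with positive integer weights. Some choice of $q(n)$ is then consistent for every density if and only if no three weights contain exactly the same power of 2. For truncation by total degree this means $m\le2$. The proofs rest on the exact order of the $L^p\to L^{p'}$ norm, $1\le p\le2$, of the Fourier transforms of these partial sums.

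*Key words and phrases.* Characteristic function, Hermite functions, universal consistency, Hausdorff–Young inequality.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ and characteristic function $\varphi$. Schwartz [12] estimated $f$ by $\sum_{j\le q(n)}\hat a_{jn}h_j$, where the $h_j$ are the Hermite functions and $\hat a_{jn}=n^{-1}\sum_{k\le n}h_j(X_k)$. His rates were improved by Walter [18] and by Greblicki and Pawlak [7], and optimal integrated rates are now available [2], [3]. Walter also pointed out that the same coefficients give an estimate of $\varphi$,

$$\hat\varphi_n=(2\pi)^{1/2}\sum_{j\le q(n)}i^j\hat a_{jn}h_j .$$

He bounded its integrated square error under smoothness and decay conditions on $f$. For that loss, Plancherel's theorem identifies the estimation of $\varphi$ with that of $f$.

A characteristic function, however, is always bounded and need not be square integrable. We therefore ask whether $\hat\varphi_n$ converges to $\varphi$ *uniformly on the whole line, for every density*. We know of no earlier treatment of this question, and there are grounds for doubt. The empirical characteristic function $c_n(\omega)=n^{-1}\sum_k e^{i\omega X_k}$ does not converge in this sense. Csörgő and Totik [4] showed that, for a density, it is uniformly consistent precisely on intervals of subexponential length. Kernel smoothing removes the defect by multiplying $c_n$ by a bounded window (Feuerverger and Mureika [5]). But Hermite truncation is not a convolution. Its partial sum operators are not uniformly bounded on $L^p$ for $p\le4/3$ (Askey and Wainger [1]), nor on the Feichtinger algebra (see Jaming and Speckbacher [8]).

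The answer is nevertheless affirmative. No smoothness, moment or square integrability condition is needed, and the number of terms may grow faster than any power of $n$. The reason is that the partial sums of the Hermite expansion of $e^{ix\omega}$ are bounded by an absolute constant.

Schwartz and Walter both stressed that the method extends easily to several variables. For the present question this depends on how the series is cut off. Rectangular truncation works in every dimension. Truncation by total degree works in dimensions one and two only. In three dimensions the index sets $j_1+j_2+j_3\le q(n)$ fail for some density however $q(n)$ is chosen, while the sets $j_1+j_2+2j_3\le n$ succeed for all densities.

Section 2 collects the facts about Hermite functions which we use. Section 3 contains the main inequality. Section 4 applies it to uniform convergence on the line, Section 5 to mean convergence, and Section 6 to uniform convergence in higher dimensions. An oscillatory integral is estimated in the Appendix. Truncation points are nonrandom throughout.

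## 2. Properties of Hermite functions

The following facts may be found in [16] and [17]; see also Section 2 of [18]. The orthonormal Hermite function $h_j$ has the parity of $j$ and satisfies

$$h_j''=(x^2-2j-1)h_j, \tag{1}$$

$$\begin{aligned} xh_j&=(j/2)^{1/2}h_{j-1}+((j+1)/2)^{1/2}h_{j+1},\\ h_j'&=(j/2)^{1/2}h_{j-1}-((j+1)/2)^{1/2}h_{j+1},\end{aligned} \tag{2}$$

$$|h_j(x)|\le C(j+1)^{-1/12}\quad(x\in\mathbb R),\qquad |h_j(x)|\le C_A(j+1)^{-1/4}\quad(|x|\le A). \tag{3}$$

With $u=(x+\omega)^2/4$ and $v=(x-\omega)^2/4$, Mehler's formula reads

$$\sum_{j\ge0} z^jh_j(x)h_j(\omega)=\frac{1}{\pi^{1/2}(1-z^2)^{1/2}}\exp\Big\{-u\,\frac{1-z}{1+z}-v\,\frac{1+z}{1-z}\Big\},\qquad |z|<1. \tag{4}$$

On $\mathbb R^m$ we put $h_j(x)=\prod_l h_{j_l}(x_l)$ and $|j|=\sum_l j_l$. Finite linear combinations of these functions are dense in $L^p$ for $1\le p<\infty$. The Fourier transform $\mathcal Ff(\omega)=\int e^{i\omega\cdot x}f(x)\,dx$ satisfies $\mathcal Fh_j=(2\pi)^{m/2}i^{|j|}h_j$.

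For a finite index set $\Lambda$ define

$$M_\Lambda(x,\omega)=(2\pi)^{m/2}\sum_{j\in\Lambda}i^{|j|}h_j(x)h_j(\omega),\qquad T_\Lambda f(\omega)=\int M_\Lambda(x,\omega)f(x)\,dx. \tag{5}$$

Thus $T_\Lambda f$ is the Fourier transform of a partial sum of the Hermite series of $f$. The estimate based on $\Lambda$ is

$$\hat\varphi_n(\omega)=\frac1n\sum_{k=1}^nM_\Lambda(X_k,\omega), \tag{6}$$

and $E\hat\varphi_n=T_\Lambda f$. We write $p'$ for the exponent conjugate to $p$. The letters $c,C$ denote positive constants which may change from line to line but never depend on $q$ or $n$.

## 3. Bounds for the Fourier transforms of the partial sums

Fix positive integers $w_1,\dots,w_m$, and write $M_q$ and $T_q$ for (5) when $\Lambda=\{j:w\cdot j\le q\}$. Let $w_l$ be $2^{e_l}$ times an odd number, and put

$$\mu=\max_e\#\{l:e_l=e\}.$$

For truncation by total degree, $\mu=m$.

Replace $z$ by $iz^{w_l}$ in (4), multiply over $l$, and divide by $1-z$. The result is

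$$\sum_{q\ge0}M_q(x,\omega)z^q=2^{m/2}P(z)U(z),\qquad P(z)=\frac1{1-z}\prod_l(1+z^{2w_l})^{-1/2}, \tag{7}$$

where

$$U(z)=\prod_l\exp\Big\{-u_l\frac{1-iz^{w_l}}{1+iz^{w_l}}-v_l\frac{1+iz^{w_l}}{1-iz^{w_l}}\Big\},\qquad u_l,v_l\ge0. \tag{8}$$

Both fractions have positive real part in the unit disc, so $|U|\le1$ there.

Let $Z_0$ be the set of roots of $\prod_l(1+z^{2w_l})$, and let $\nu(\xi)$ be the multiplicity of the root $\xi$. If $\xi^{2w_l}=-1$, the order of $\xi$ divides $4w_l$ but not $2w_l$, and so is $2^{e_l+2}$ times an odd number. Thus $\xi$ determines $e_l$, and

$$P(z)=(1-z)^{-1}\prod_{\xi\in Z_0}(1-z/\xi)^{-\nu(\xi)/2},\qquad \nu(\xi)\le\mu. \tag{9}$$

All powers are principal values. Put $Z=Z_0\cup\{1\}$, and let $d(z)$ be the distance from $z$ to $Z$. Taking absolute values in Cauchy's formula would lose a logarithm at each singularity of order one. The following lemma avoids this loss.

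**LEMMA 1.** *Let $H(z)=\prod_{\xi\in Z}(1-z/\xi)^{\alpha_\xi}$, where $\operatorname{Re}\alpha_\xi\ge-1$; let $\alpha=\max|\alpha_\xi|$; let $U$ be any function of the form (8). Then every Taylor coefficient of $HU$ has modulus at most $Ce^{C\alpha}$, where $C$ depends only on $w$.*

On the closed disc, with $Z$ removed, we have $|H|\le K/d$ and $|H'|\le K/d^2$, where $K=Ce^{C\alpha}$. The $q$th coefficient is the integral of $(2\pi)^{-1}H(e^{it})U(e^{it})e^{-iqt}$ over a horizontal period in the upper half plane. Fix a small $\delta>0$, depending only on $w$. Lower the path to the real axis, passing above each point $t_0$ with $e^{it_0}\in Z$ along a semicircle of radius $\varepsilon<\min(\delta,1/(q+1))$.

The semicircles contribute at most $CK$, since $|U|\le1$ and $|e^{-iqt}|\le e$ on them. The part of the axis at distance at least $\delta$ from all the $t_0$ also contributes at most $CK$. For each $t_0$ there remains

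$$\int_{\varepsilon<|s|<\delta}a(s)e^{i\Phi(s)}\,ds,\qquad a(s)=H(e^{i(t_0+s)}),$$

where

$$\Phi(s)=-q(t_0+s)+\sum_l(u_l\tan\theta_l-v_l\cot\theta_l),\qquad \theta_l=\tfrac12w_l(t_0+s)+\tfrac\pi4 .$$

Whatever $q,u_l,v_l$ may be, $\Phi$ lies in one fixed finite dimensional real space of meromorphic functions which are real on the real axis. Also $|a(s)|\le CK/|s|$ and $|a'(s)|\le CK/|s|^2$. Cauchy's theorem on an upper half annulus gives $|\int_{r<|s|<r'}a(s)\,ds|\le CK$ for $0<r<r'\le\delta$. Lemma A of the Appendix now bounds the remaining integral by $CK$, which proves the lemma.

**THEOREM 1.** *Let $w_1,\dots,w_m$ be positive integers; let $1\le p\le2$; let*

$$\kappa=\max\{0,\ \mu(1/p-1/2)-1\}.$$

*Then for all $q\ge1$,*

$$c\,q^{\kappa}\le\|T_q\|_{L^p\to L^{p'}}\le C\,q^{\kappa}.$$

*In particular, $M_q(x,\omega)$ is bounded uniformly in $q,x,\omega$ if $\mu\le2$, while $\sup_{x,\omega}|M_q|$ has exact order $q^{\mu/2-1}$ if $\mu\ge3$.*

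We begin with the upper bound. For $p=2$ it follows from Plancherel's theorem, and for $p=1$ the norm is $\sup|M_q|$. If $\mu\le2$, then (7), (9) and Lemma 1 show that this supremum is bounded. The Riesz–Thorin theorem gives the other values of $p$.

Suppose $\mu\ge3$. Since $|P|\le Cd^{-\mu/2}$, Cauchy's formula on the circle $|z|=1-1/(q+1)$ gives $|M_q|\le Cq^{\mu/2-1}$. By the Riesz–Thorin theorem it remains to prove a uniform bound at $1/p=1/2+1/\mu$. For complex $\zeta$ define

$$R_\zeta(z)=\prod_{\xi\in Z_0}(1-z/\xi)^\zeta,\qquad \frac{R_\zeta(z)}{1-z}=\sum_{k\ge0}\sigma_k(\zeta)z^k,$$

and let $T_q^\zeta$ have the kernel

$$(2\pi)^{m/2}\sum_{w\cdot j\le q}\sigma_{q-w\cdot j}(\zeta)\,i^{|j|}h_j(x)h_j(\omega).$$

This kernel is a polynomial in $\zeta$, and $T_q^0=T_q$.

When $\operatorname{Re}\zeta=-1$, Lemma 1 with $U=1$ bounds all the $\sigma_k(\zeta)$. Hence $\|T_q^\zeta\|_{L^2\to L^2}\le Ce^{C|\zeta|}$. The kernel is also the coefficient of $z^q$ in $2^{m/2}R_\zeta PU$. When $\operatorname{Re}\zeta=\mu/2-1$, Lemma 1 applies to this product by (9), and gives $\|T_q^\zeta\|_{L^1\to L^\infty}\le Ce^{C|\zeta|}$.

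By Stein's interpolation theorem [13], these two bounds imply an $L^p\to L^{p'}$ bound, independent of $q$, at $\zeta=-(1-\theta)+\theta(\mu/2-1)$ and $1/p=(1+\theta)/2$, for $0<\theta<1$. The choice $\theta=2/\mu$ gives $\zeta=0$ and the required $p$.

We turn to the lower bound. Since $T_qh_0=(2\pi)^{m/2}h_0$, only the case of $\mu\ge3$ and large $q$ needs proof. Number the coordinates so that $e_1=\cdots=e_\mu$. By testing on functions $g(x_1,\dots,x_\mu)\prod_{l>\mu}h_0(x_l)$ we may assume $m=\mu$. We may then divide the weights by their greatest common divisor $D$, replacing $q$ by $\lfloor q/D\rfloor$. The weights are now odd and have no common factor.

A root of multiplicity $m$ satisfies $(-\xi^2)^{w_l}=1$ for all $l$, so it is $\pm i$. Near these two points

$$2^{m/2}P(z)\sim(1\mp i)^{-1}(w_1\cdots w_m)^{-1/2}\big(1-z/(\pm i)\big)^{-m/2}.$$

All other singularities have order less than $m/2$, and $U=1$ when $x=\omega=0$. Darboux's method ([16], Section 8.4) therefore yields

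$$M_q(0,0)=\frac{q^{m/2-1}}{(w_1\cdots w_m)^{1/2}\,\Gamma(m/2)}\Big((-1)^{\lfloor q/2\rfloor}+o(1)\Big). \tag{10}$$

Let $t=e^{-1/q}$ and $g=\sum_jt^{w\cdot j}h_j(0)h_j$. By (4), $0\le g(x)\le Cq^{m/2}e^{-cq|x|^2}$, so that $\|g\|_1+\|g\|_p\le Cq^{m/(2p')}$. Summation by parts gives

$$\int g\,T_qg=t^{2q}M_q(0,0)+(1-t^2)\sum_{k<q}t^{2k}M_k(0,0).$$

The signs in (10) have bounded partial sums, so the last sum is $o(q^{m/2})$. Since $1-t^2=O(1/q)$ and $t^{2q}=e^{-2}$, the integral has modulus at least $cq^{m/2-1}$. By Hölder's inequality,

$$\|T_qg\|_{p'}\ge c\,q^{\mu(1/p-1/2)-1}\,(\|g\|_1+\|g\|_p). \tag{11}$$

The proof is complete.

**REMARK.** For truncation by total degree, $T_q-T_{q-1}$ is $(2\pi)^{m/2}i^q$ times the projection onto one eigenspace of the Hermite operator. When $m\ge3$ and $p\le2m/(m+2)$, the $L^p\to L^{p'}$ norm of this projection is known to have order $q^\kappa$; see Koch and Tataru [10], and Jeong, Lee and Ryu [9] for further exponents. Theorem 1 shows that in this range the sum of all $q+1$ terms has the same order as the last one. The triangle inequality would lose a factor $q$. The use of Mehler's formula for such kernels is standard [17], and the analytic interpolation follows the proof of the Stein–Tomas restriction theorem [14].

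For $f\in L^1$, the function $T_qf$ is also the partial sum of the Hermite series of $\mathcal Ff$. By the Banach–Steinhaus theorem and the density of Hermite sums, these series converge uniformly for all Fourier transforms of integrable functions exactly when $\mu\le2$.

## 4. Uniform convergence of the estimate on the line

We first record two inequalities which hold in any dimension. Suppose that $|M_\Lambda|\le B$ and that $\Lambda\subset\{0,\dots,Q\}^m$, $Q\ge2$. Let $V_\Lambda$ be the span of the $h_j$, $j\in\Lambda$. Since $T_\Lambda=\mathcal F$ on $V_\Lambda$, the bias satisfies

$$\|T_\Lambda f-\varphi\|_\infty\le(B+1)\inf_{g\in V_\Lambda}\|f-g\|_1. \tag{12}$$

For the random part we have, for every distribution of the observations,

$$\Pr\{\|\hat\varphi_n-E\hat\varphi_n\|_\infty>\varepsilon\}\le4Q^{C}\exp\{-n\varepsilon^2/(16B^2)\}, \tag{13}$$

where $C$ depends only on $m$. To see this, note that in one variable (2) gives

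$$\|h_j\|_1\le\pi^{1/2}\|(1+x^2)^{1/2}h_j\|_2\le C(j+1)^{1/2}.$$

The coefficients of any $g\in V_\Lambda$ are thus at most $CQ^{m/2}\|g\|_\infty$. By (2) and (3),

$$|\nabla g(\omega)|+|\omega|\,|g(\omega)|\le L\|g\|_\infty,\qquad L=CQ^{2m}.$$

Hence $|g|$ attains its maximum in the ball $|\omega|\le L$. Choose a set of at most $Q^C$ points which comes within $1/(2L)$ of every point of this ball. At one of these points $|g|\ge\|g\|_\infty/2$. Taking $g=\hat\varphi_n-E\hat\varphi_n$ and applying Hoeffding's inequality to its real and imaginary parts at each point, we obtain (13).

For the rest of this section $m=1$ and $\Lambda=\{0,\dots,q\}$. By Theorem 1, $B$ may be taken to be an absolute constant. Inequalities (12) and (13) already give consistency for every density when $q(n)\to\infty$ and $\log q(n)=o(n)$. To obtain exact conditions, and to include singular distributions, we compare $\hat\varphi_n$ with $c_n$.

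**LEMMA 2.** *Let $W_q(\omega)=M_q(0,\omega)$. Then for $q\ge1$,*

$$|M_q(x,\omega)-e^{ix\omega}W_q(\omega)|\le C_Aq^{-1/12},\qquad |x|\le A,\ \omega\in\mathbb R, \tag{14}$$

$$|W_q(\omega)-1|\le Cq^{-1/12},\qquad|\omega|\le q^{1/8}. \tag{15}$$

Put $b=(2q+2)^{1/2}$, $Y=h_q+ih_{q+1}$ and $d_\pm=h_{q+1}\pm h_q$. By (2),

$$Y'(x)=ibY(x)+x\overline{Y(x)}. \tag{16}$$

When (2) is substituted in $(\partial_x-i\omega)M_q$, the sum telescopes and leaves

$$\begin{aligned}(\partial_x-i\omega)M_q(x,\omega)&=-i^q(\pi(q+1))^{1/2}\big[h_q(\omega)h_{q+1}(x)+ih_{q+1}(\omega)h_q(x)\big]\\&=-\tfrac12i^{q+1}(\pi(q+1))^{1/2}\big[d_-(\omega)Y(x)+d_+(\omega)\overline{Y(x)}\,\big].\end{aligned} \tag{17}$$

Let $\Delta=1+|b-\omega|$. By (16), $(e^{-is\omega}Y)'=i(b-\omega)e^{-is\omega}Y+se^{-is\omega}\overline Y$. Together with (3), this gives

$$\Big|\int_0^xe^{-is\omega}Y(s)\,ds\Big|\le C_Aq^{-1/4}\Delta^{-1},\qquad|x|\le A.$$

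The same bound holds for $\overline Y$ with $1+|b+\omega|$ in place of $\Delta$, and $|d_+(\omega)|=|d_-(-\omega)|$ by parity. Multiplying (17) by $e^{-ix\omega}$ and integrating, we see that (14) will follow from

$$|d_-(\omega)|\le Cq^{-1/3}\Delta,\qquad\omega\in\mathbb R. \tag{18}$$

If $\Delta\ge q^{1/4}$, this is contained in (3). Otherwise (1) and (3) give $|h_q''|\le Cb\Delta q^{-1/12}$ on $[\omega,\omega+1]$. Taylor's formula with step $b^{-1/2}$ then gives $|h_q'(\omega)|\le Cb^{1/2}\Delta q^{-1/12}$. Since $bd_-(\omega)=(\omega-b)h_q(\omega)-h_q'(\omega)$ by (2), inequality (18) follows.

For (15), take $\omega=0$ in (17) and use the symmetry of $M_q$. By (3) and (16),

$$|W_q(x)-W_q(0)|\le Cq^{1/4}\Big|\int_0^xY\Big|\le Cq^{-1/3}(1+x^2).$$

Finally $W_q(0)=2^{1/2}\sum_{k\le q/2}\binom{-1/2}{k}=1+O(q^{-1/2})$, by (7) and the alternating series estimate. This proves the lemma.

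**THEOREM 2.** *Let the $X_k$ have an arbitrary distribution on the line, with characteristic function $\varphi$; let $q(n)\to\infty$. Then the following are equivalent:*

(a) *$\|\hat\varphi_n-\varphi\|_\infty\to0$ almost surely;*

(b) *$\|\hat\varphi_n-\varphi\|_\infty\to0$ in probability;*

(c) *$\varphi(\omega)\to0$ as $|\omega|\to\infty$, and $\log q(n)=o(n)$.*

*In particular, if $\log q(n)=o(n)$, then* (a) *holds for every density.*

Write $q=q(n)$. By (14) and the bound $|M_q|\le B$,

$$\|\hat\varphi_n-W_qc_n\|_\infty\le C_Aq^{-1/12}+2Bn^{-1}\#\{k\le n:|X_k|>A\}.$$

Let $n\to\infty$ and then $A\to\infty$, and argue in the same way for the expectation. We obtain

$$\|\hat\varphi_n-W_qc_n\|_\infty\to0\ \text{ a.s.},\qquad\|E\hat\varphi_n-W_q\varphi\|_\infty\to0. \tag{19}$$

Assume (c). By (15) and $|W_q|\le B$ we have $\|(W_q-1)\varphi\|_\infty\to0$, so the bias tends to zero uniformly. The probabilities in (13) are summable, and (a) follows. Clearly (a) implies (b).

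Assume (b). Each $\hat\varphi_n$ vanishes at infinity, and hence so does $\varphi$. Suppose that $\log q(n)$ is not $o(n)$. Then there is a $\lambda\in(0,1]$ such that $T=q(n)^{1/8}\ge e^{3\lambda n}$ along a subsequence. The product

$$\Pi(\omega)=\prod_{k=1}^n(1+\lambda\cos\omega X_k)^2$$

is a trigonometric sum with nonnegative coefficients, and its constant term is at least $(1+\lambda^2/2)^n$. Also $\Pi\le\exp(2\lambda n|c_n|)$. The triangular density has a nonnegative Fourier transform, so for large $n$ in the subsequence

$$(1+\lambda^2/2)^n\le\frac1T\int_{-T}^T\Big(1-\frac{|\omega|}T\Big)\Pi(\omega)\,d\omega\le2ne^{-\lambda n}+\exp\Big(2\lambda n\max_{n\le|\omega|\le T}|c_n(\omega)|\Big).$$

On the range $n\le|\omega|\le T$ we have $W_q\to1$ and $\varphi\to0$ uniformly. Thus by (19), along the subsequence,

$$\liminf\|\hat\varphi_n-\varphi\|_\infty\ge\frac{\log(1+\lambda^2/2)}{2\lambda}>0\quad\text{a.s.} \tag{20}$$

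This contradicts (b) and completes the proof.

**REMARK.** The subexponential threshold for $c_n$ is due to Csörgő and Totik [4]. What is new here is that Hermite truncation acts asymptotically as a bounded window, as (19) shows, with no condition on the tails of the distribution.

The weakest of the hypotheses in [18] already yields a nearly parametric uniform rate.

**COROLLARY 1.** *Let $f$ be a density with $f\in L^2$ and $xf-f'\in L^2$; let $q(n)=n^2$. Then*

$$E\|\hat\varphi_n-\varphi\|_\infty^2=O(n^{-1}\log n).$$

Indeed, by (2) the Hermite coefficients of $f$ satisfy $\sum(j+1)a_j^2<\infty$. The remainder $g=\sum_{j>q}a_jh_j$ therefore has $\|g\|_2=O(q^{-1/2})$ and $\|xg\|_2=O(1)$. The Cauchy–Schwarz inequality, applied separately on $|x|\le q^{1/2}$ and on its complement, gives $\|g\|_1=O(q^{-1/4})$. The bias is $O(n^{-1/2})$ by (12), and integration of (13) bounds the random part.

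## 5. Mean convergence for densities in $L^p$

The Hausdorff–Young inequality places $\varphi$ in $L^{p'}$ when $f\in L^p$, $1\le p\le2$. Theorem 1 determines when the estimate can be made consistent in that norm. The case $p=2$ corresponds to the loss considered in [18].

**THEOREM 3.** *Let $1\le p\le2$; let the estimate (6) use the indices $w\cdot j\le q(n)$, with positive integer weights. There is a sequence $q(n)$ such that $E\|\hat\varphi_n-\varphi\|_{p'}\to0$ for every density in $L^p(\mathbb R^m)$ if and only if*

$$p\ge\frac{2\mu}{\mu+2}.$$

If the inequality holds, the $T_q$ are uniformly bounded from $L^p$ to $L^{p'}$. They converge to $\mathcal F$ on finite Hermite sums, and hence on all of $L^p$. By (3), each empirical coefficient has standard deviation at most $Cn^{-1/2}$, and $\|h_j\|_{p'}\le C$. Thus $E\|\hat\varphi_n-E\hat\varphi_n\|_{p'}\le C(q+1)^mn^{-1/2}$. Any $q(n)\to\infty$ with $q(n)=o(n^{1/(2m)})$ will serve.

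Conversely, suppose that such a sequence exists. By Jensen's inequality and linearity, $T_{q(n)}f\to\mathcal Ff$ in $L^{p'}$ for every $f\in L^1\cap L^p$. Taking $f=h_j$ shows that $q(n)\to\infty$. By the Banach–Steinhaus theorem, the $T_{q(n)}$ are uniformly bounded from $L^1\cap L^p$ to $L^{p'}$. If $p<2\mu/(\mu+2)$, then $\mu\ge3$ and this contradicts (11).

## 6. Uniform convergence in higher dimensions

Call a sequence of index sets $\Lambda_n$ *universal* if the estimate (6) satisfies $\|\hat\varphi_n-\varphi\|_\infty\to0$ in probability for every density on $\mathbb R^m$.

**THEOREM 4.** *Let $w_1,\dots,w_m$ be positive integers.*

(i) *The rectangles $\{j:j_l\le q_l(n)\text{ for all }l\}$ are universal if and only if $q_l(n)\to\infty$ and $\log q_l(n)=o(n)$ for each $l$.*

(ii) *If $\mu\le2$, the sets $\{j:w\cdot j\le q(n)\}$ are universal if and only if $q(n)\to\infty$ and $\log q(n)=o(n)$.*

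(iii) *If $\mu\ge3$, these sets are not universal for any sequence $q(n)$. Moreover, if $q(n)\to\infty$, the densities for which $\|\hat\varphi_n\|_\infty$ is bounded in probability form a set of first category in the space of densities with the $L^1$ metric.*

*Under the conditions in* (i) *or* (ii) *the convergence is almost sure.*

The kernel of a rectangle is a product of univariate kernels. By Theorem 1, the kernels in (i) and (ii) are therefore uniformly bounded. Sufficiency and almost sure convergence follow from (12) and (13).

For necessity, let $q_1(n)$ be the largest $j_1$ with $(j_1,0,\dots,0)\in\Lambda_n$. Let the coordinates $X_{k1},\dots,X_{km}$ be independent, the first uniform on $[0,1]$ and the others uniform on $[0,\eta]$. Average $\hat\varphi_n-\varphi$ against the standard normal density in $\omega_2,\dots,\omega_m$. By orthogonality the result is

$$\frac1n\sum_kM_{q_1(n)}(X_{k1},\omega_1)V_k-E\big[e^{i\omega_1X_{11}}V_1\big],\qquad V_k=\exp\Big(-\tfrac12\sum_{l\ge2}X_{kl}^2\Big),$$

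where the kernel is the univariate one. Hence $\|\hat\varphi_n-\varphi\|_\infty$ is at least the uniform error of the univariate estimate based on the first coordinates, less $C\eta^2$.

If $q_1(n)$ does not tend to infinity, then along a subsequence the univariate estimate lies in a fixed finite dimensional space which does not contain its target. If $q_1(n)\to\infty$ but $\log q_1(n)$ is not $o(n)$, then (20) applies. In either case, along a subsequence, the lower limit of the univariate error is almost surely at least a positive constant independent of $\eta$. A small $\eta$ thus gives a density for which consistency fails. The same argument applies to each coordinate. This proves (i) and (ii), and also (iii) when $q(n)$ does not tend to infinity.

Now let $\mu\ge3$ and $q(n)\to\infty$. For $K=1,2,\dots$ put

$$F_K=\{f:\ \Pr{}_f(\|\hat\varphi_n\|_\infty>K)\le\tfrac14\ \text{ for all }n\}.$$

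These sets are closed, since for fixed $n$ the probability is continuous in $f$. Their union contains every density for which $\|\hat\varphi_n\|_\infty$ is bounded in probability. The densities form a complete metric space, so by Baire's theorem it is enough to show that $F_K$ has no interior.

Suppose that $F_K$ contains all densities within distance $2\varepsilon$ of some $f_0$, where $0<\varepsilon<1$. Fix $n$, write $M=M_{q(n)}$, and choose $(x^*,\omega^*)$ at which $|M|$ attains its maximum $B_n$. Let $g_1$ be a density supported where $|M(x,\omega^*)-M(x^*,\omega^*)|\le B_n/4$. Let $g_2$ be a density supported where $|M(x,\omega^*)|\le B_n/4$; this is possible because $M$ vanishes at infinity.

Both mixtures $(1-\varepsilon)f_0+\varepsilon g_1$ and $(1-\varepsilon)f_0+\varepsilon g_2$ belong to $F_K$. Couple samples from them so that they agree except for the $N$ observations drawn from $g_1$ and $g_2$, where $N$ is binomial $(n,\varepsilon)$. At $\omega^*$ the two estimates differ by at least $NB_n/(2n)$. With probability at least $1/2$ both are bounded by $K$. Consequently

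$$\Pr\{B_nN/n\le4K\}\ge\tfrac12\qquad\text{for every }n.$$

This is impossible, since $N/n\to\varepsilon$ in probability and $B_n\to\infty$ by Theorem 1. The theorem follows.

**REMARK.** The failure of truncation by total degree in three dimensions resembles the divergence of spherical Fourier sums at the center of a ball, found by Pinsky, Stanton and Trapa [11]. Here the obstruction is the coincidence of roots in (9), and it can be removed by changing the weights. For example, $w=(1,1,2,2,4,4,\dots)$ has $\mu\le2$ in every dimension. Weights with irrational ratios are not covered by our argument.

## APPENDIX

The following lemma adapts the estimate of Stein and Wainger [15] for polynomial phases. Rational phases were treated by Folch-Gabayet and Wright [6].

**LEMMA A.** *Let $V$ be a finite dimensional real vector space of functions meromorphic near $0$ and real on the real axis. For every sufficiently small $\delta>0$ there is a constant $C$ with the following property. If $a$ is continuously differentiable on $0<|s|\le\delta$ and*

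$$|a(s)|\le|s|^{-1},\qquad|a'(s)|\le|s|^{-2},\qquad\Big|\int_{r<|s|<r'}a(s)\,ds\Big|\le1\quad(0<r<r'\le\delta), \tag{a-1}$$

*then $\big|\int_{\varepsilon<|s|<\delta}a(s)e^{i\Phi(s)}ds\big|\le C$ for all $\Phi\in V$ and $0<\varepsilon<\delta$.*

Adjoin the functions $1$ and $s$ to $V$. By elimination on Laurent coefficients, $V$ has a basis consisting of $1$ and functions $s^{\beta_k}g_k(s)$, $k=1,\dots,N$. Here the $\beta_k$ are distinct nonzero integers, and the $g_k$ are analytic near $0$ with $g_k(0)=1$. An additive constant in $\Phi$ does not affect the modulus of the integral, and the case $\Phi=0$ is covered by (a-1). We may thus write

$$\Phi(s)=\sum_kc_ks^{\beta_k}g_k(s),\qquad\rho(r)=\sum_k|c_k|r^{\beta_k}>0 .$$

Since $\rho$ is convex in $\log r$, the set $J=\{r\in[\varepsilon,\delta]:\rho(r)\le1\}$ is an interval, possibly empty. We have $|e^{i\Phi(s)}-1|\le C\rho(|s|)$, and each term of $\rho$ is at most 1 on $J$. Therefore

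$$\Big|\int_{|s|\in J}ae^{i\Phi}\,ds\Big|\le1+C\int_J\rho(r)\frac{dr}r\le1+C\sum_k|\beta_k|^{-1}. \tag{a-2}$$

The rest of $[\varepsilon,\delta]$ consists of at most two intervals. Cut them at the powers of 2. Each piece lies in some $[r,2r]$ with $r\le\delta$ a power of 2. Also $\rho(r)\ge c$, because $\rho$ varies by a bounded factor on $[r,2r]$. For either choice of sign consider

$$\psi(\tau)=\frac{\Phi(\pm r\tau)}{\rho(r)}=\sum_kd_k\tau^{\beta_k}g_k(\pm r\tau),\qquad1\le\tau\le2,$$

where $\sum|d_k|=1$. The derivatives of $\psi$ up to order $N+1$ are bounded by a constant.

The matrix of the derivatives of orders $1,\dots,N$ of the functions $\tau^{\beta_k}$ is invertible on $[1,2]$. Indeed, its determinant is a power of $\tau$ times $\prod_k\beta_k\prod_{k<l}(\beta_l-\beta_k)$. Moreover $g_k(\pm r\tau)\to1$ in $C^{N+1}[1,2]$ as $r\to0$. Hence, if $\delta$ is small,

$$\max_{1\le\nu\le N}|\psi^{(\nu)}(\tau)|\ge c,\qquad1\le\tau\le2.$$

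We can therefore divide $[1,2]$ into a bounded number of intervals, on each of which one derivative $\psi^{(\nu)}$ has modulus at least $c/2$. By (a-1), the amplitude $ra(\pm r\tau)$ and its derivative in $\tau$ are bounded by 1. On any subinterval of one of these intervals we thus have

$$\Big|\int ra(\pm r\tau)\,e^{i\rho(r)\psi(\tau)}\,d\tau\Big|\le C\rho(r)^{-1/\nu}\le C\rho(r)^{-1/N}. \tag{a-3}$$

For $\nu\ge2$ this is van der Corput's lemma ([14], Chapter VIII, Section 1.2). For $\nu=1$ it follows by integration by parts, since $\psi''$ is bounded.

It remains to sum (a-3) over $r$. Assign to each $r$ an index $k$ for which $|c_k|r^{\beta_k}$ is largest. Then $\rho(r)\ge|c_k|r^{\beta_k}\ge c/N$. For fixed $k$, the numbers $(|c_k|r^{\beta_k})^{-1/N}$ which occur are bounded by a constant, and they are distinct terms of a geometric progression with ratio $2^{-|\beta_k|/N}$. Their sum is therefore bounded independently of $\Phi$ and $\varepsilon$. Together with (a-2), this proves the lemma.
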